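# On the adaptive choice of Lagrange multipliers in the iterated Tikhonov method: divergence and sharp error bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Machado, Margotti and Leitão proved that the *nonstationary iterated Tikhonov* (nIT) method regularizes when every residual lies in a prescribed interval. Their cheapest implementation, the *adaptive method*, accepts residuals outside this interval and then multiplies the growth factor of the Lagrange multipliers by $\sigma_1$ or $1/\sigma_2$. We show that their theorem does not extend to this method, for any values of its parameters. We consider a quadratic misfit, the discrepancy principle and worst-case noise of level $\delta$.

For compact injective operators between Hilbert spaces, with quadratic penalty and bounded ratios of consecutive singular values, the error is unbounded as $\delta\to0$ for a generic exact solution. On Hölder source sets the optimal rate is then missed by a sharp factor $\exp(c\sqrt{|\ln\delta|})$, with $c$ explicit. For the backward heat equation on $(0,\pi)$ with quadratic penalty, the method regularizes if and only if the final time is at least $\ln(1/\sigma_2)$. For strongly convex penalties in reflexive Banach spaces with smooth data space, it stops after $O(|\ln\delta|)$ steps with error $O(\exp\sqrt{|\ln(\sigma_1\sigma_2)|\,|\ln\delta|})$, and the constant in this exponent cannot be lowered.

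## 1. Introduction

This article concerns a feedback rule for the Lagrange multipliers of the nIT method. The *inverse problem* under consideration is

$$Ax=y,\qquad \|y^\delta-y\|\le\delta,$$

where $A:X\to Y$ is a bounded linear operator between real Banach spaces, and only $y^\delta$ and $\delta$ are known. Given a convex penalty $f$ with Bregman distance $D_\xi f$, the nIT iterates are

$$x_k^\delta=\arg\min_x\ \tfrac{\lambda_k}{2}\|Ax-y^\delta\|^2+D_{\xi_{k-1}^\delta}f(x,x_{k-1}^\delta),\qquad \xi_k^\delta=\xi_{k-1}^\delta-\lambda_kA^*J_2(Ax_k^\delta-y^\delta),\tag{1}$$

where $J_2$ is the duality mapping of $Y$. We write $\rho_k=\|Ax_k^\delta-y^\delta\|$. The iteration stops at the first index $k(\delta)$ with $\rho_k\le\tau\delta$, where $\tau>1$.

Extending the Hilbert space method of Boiger, Leitão and Svaiter [2], Machado, Margotti and Leitão [1] require

$$\eta_0(\rho_{k-1}-\delta)\le\rho_k-\delta\le\eta_1(\rho_{k-1}-\delta),\qquad 0<\eta_0\le\eta_1<1.\tag{2}$$

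They prove that $k(\delta)=O(|\ln\delta|)$ and that the method regularizes [1, Corollary 4.2, Theorem 4.9]. Enforcing (2) may take several minimizations per step. For this reason they also propose an *adaptive method* [1, Section 5.1], which needs only one. It sets $\lambda_k=c_k\lambda_{k-1}$ and corrects $c_{k+1}$ whenever step $k$ violates (2). The method is used in two of the experiments in [1], where (2) is reported to hold in almost all steps, but it is not analysed there.

The other closely related results do not cover it. Hanke and Groetsch [3] obtain optimal rates in Hilbert spaces when $\lambda_k\le C\sum_{j<k}\lambda_j$. Jin and Zhong [4, Theorem 3.2] prove regularization in Banach spaces for *a priori* multipliers with divergent sum and bounded ratios $\lambda_k/\lambda_{k-1}$. The estimate of Frick and Grasmair [5] for the discrepancy principle contains the term $\delta^2\sup_k\lambda_k$. Thus the danger of an overlong last step is well known. What has to be decided is how long a step the feedback can produce, and whether a fixed exact solution can provoke such steps at arbitrarily small noise levels. We know of no earlier answer to either question.

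### 1.1. Main results: presentation and interpretation

Let $\sigma_1,\sigma_2\in(0,1)$ be the correction factors of the adaptive method (Algorithm 1), and put

$$\alpha=\ln(1/\sigma_1),\qquad\beta=\ln(1/\sigma_2),\qquad E(x^\dagger,\delta)=\sup_{\|y^\delta-Ax^\dagger\|\le\delta}\|x^\delta_{k(\delta)}-x^\dagger\|.$$

Consider first a compact injective operator between Hilbert spaces, with quadratic penalty and $x_0=0$. Let $s_1>s_2>\dots$ be its distinct singular values, and set

$$L_n=-2\ln s_n,\qquad \gamma=\limsup_{n\to\infty}\frac{L_{n+1}-L_n}{2\sqrt{2\beta L_n}}.$$

If $s_n/s_{n+1}$ is bounded, as for polynomial or exponential decay, then $\gamma=0$.

**(1) A threshold for regularization.** If $\gamma<1$, then $\limsup_{\delta\to0}E(x^\dagger,\delta)=\infty$ for all $x^\dagger$ in a dense $G_\delta$ set (Theorem 5.5). If $L_{n+1}-L_n\ge2\sqrt{2\beta L_n}-C$ for large $n$, the method regularizes (Theorem 4.4). So it is very fast decay of the singular values that makes the method safe.

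**(2) Sharp rates.** For $\nu\ge0$ put $\mu=\nu+\frac12$, $p=\lfloor\mu\rfloor$ and

$$\kappa=p+1-\frac{p(p+1)}{2\mu},\qquad \psi_\nu(\delta)=\delta^{\frac{2\nu}{2\nu+1}}\exp\Big(\kappa\sqrt{\frac{\beta|\ln\delta|}{2\nu+1}}\Big).\tag{3}$$

If $x^\dagger=(A^*A)^\nu w$ with $\|w\|\le1$, the error is $O(\psi_\nu(\delta))$ (Theorem 4.3). When $s_n/s_{n+1}$ is bounded, the worst case over $w$ attains this order along a sequence $\delta\to0$ (Proposition 5.1). When $\gamma=0$, a generic fixed $w$ attains the constant $\kappa$ (Theorem 5.5).

**(3) General penalties lose more.** For strongly convex penalties in Banach spaces, under (A.1)–(A.3) below, the bound $k(\delta)=O(|\ln\delta|)$ survives and the error is $O(\exp\sqrt{(\alpha+\beta)|\ln\delta|})$ (Theorem 4.1). The constant $\alpha+\beta$ is sharp (Theorem 5.6), whereas the quadratic penalty gives $\beta$.

### 1.2. Outline of the article

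Section 2 collects standard facts, and Section 3 describes the adaptive method. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 treats two model problems, and Section 7 contains the conclusions.

## 2. Background material

Recall that $D_\xi f(x',x)=f(x')-f(x)-\langle\xi,x'-x\rangle$ for $\xi\in\partial f(x)$. We assume throughout:

(A.1) $X$ and $Y$ are reflexive, and $Y$ is smooth.

(A.2) $f$ is proper, weakly lower semi-continuous and strongly convex, so that $D_\xi f(x',x)\ge c\|x'-x\|^2$.

(A.3) $Ax^\dagger=y$ and $f(x^\dagger)<\infty$.

The letters $c,C$ denote positive constants that may change from line to line and never depend on $k$, $\delta$ or $y^\delta$. For arbitrary positive multipliers, (1) is well defined and $\rho_k$ is nonincreasing. Moreover, $D_k=D_{\xi_k^\delta}f(x^\dagger,x_k^\delta)$ satisfies

$$D_k\le D_{k-1}-\lambda_k\rho_k(\rho_k-\delta),\tag{4}$$

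by the three points identity; see [1, (13), (14)].

By the *Hilbert setting* we mean that $X,Y$ are infinite-dimensional Hilbert spaces, $A$ is compact and injective, $f=\frac12\|\cdot\|^2$ and $x_0=0$. We then write $t_n=s_n^2=e^{-L_n}$ and choose unit singular vectors with $Ae_n=s_ng_n$. Put

$$r_k(t)=\prod_{j=1}^k(1+\lambda_jt)^{-1},\qquad\Lambda_k=\sum_{j=1}^k\lambda_j.$$

The following formulas are standard [3,6]:

$$y^\delta-Ax_k^\delta=r_k(AA^*)y^\delta,\qquad \frac{\Lambda_kt}{1+\Lambda_kt}\le1-r_k(t)\le\min\{1,\Lambda_kt\},\tag{5}$$

$$x_k^\delta-x^\dagger=-r_k(A^*A)x^\dagger+A^{-1}\big(I-r_k(AA^*)\big)(y^\delta-y).\tag{6}$$

We call the two terms in (6) the approximation term and the noise term. For $K=k(\delta)$ the stopping rule gives

$$\|r_K(AA^*)y\|\le(\tau+1)\delta,\qquad \|r_{K-1}(AA^*)y\|\ge(\tau-1)\delta\quad(\text{if }K\ge1).\tag{7}$$

## 3. The adaptive nIT method

We call step $k$ *fast* if the left inequality in (2) fails, and *slow* if the right one fails.¹

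---

[1] choose $x_0$, $\xi_0\in\partial f(x_0)$, $\lambda_0>0$, $c_1>1$, $\sigma_1,\sigma_2\in(0,1)$; set $k:=0$;

[2] while $\rho_k>\tau\delta$ do

  [2.1] set $k:=k+1$ and $\lambda_k:=c_k\lambda_{k-1}$;

  [2.2] compute $x_k^\delta$ and $\xi_k^\delta$ from (1);

  [2.3] set $c_{k+1}:=\sigma_1c_k$ if step $k$ is fast, $c_{k+1}:=c_k/\sigma_2$ if it is slow, and $c_{k+1}:=c_k$ otherwise.

**Algorithm 1:** The adaptive method of [1].

---

All parameters are arbitrary but fixed. Put

$$l_k=\ln\lambda_k,\qquad v_k=\ln c_k=l_k-l_{k-1},\qquad R_k=\ln(\rho_0/\rho_k).$$

Then $v_1>0$ and $v_{k+1}-v_k\in\{-\alpha,0,\beta\}$. One may think of $l_k$ as the position of a particle with velocity $v_k$, whose acceleration is set by the feedback. The quantity $Q_k=2\beta l_k-v_k(v_k+\beta)$ satisfies

$$Q_{k+1}-Q_k=\big(\beta-(v_{k+1}-v_k)\big)(v_k+v_{k+1}),\tag{8}$$

so slow steps conserve it.

**Lemma 3.1:** *The following assertions hold.*

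(i) $v_k\le\big(2\beta(l_k-\min_{j\le k}l_j)\big)^{1/2}+C$.

(ii) *If $u=-v_k>0$, then $u/\alpha<k-1$, and $l_{k-i}-l_k\ge iu/2$ for $1\le i\le u/\alpha$.*

(iii) *If $j<k$, the steps strictly between $j$ and $k$ are slow, and $u=(-v_j)_+$, then $l_k\ge l_j-u^2/(2\beta)-C(u+1)$.*

(iv) *If $k<k(\delta)$, then $k\le C(1+R_k+(v_{k+1})_+)$.*

**Proof:** For (i), assume $v_k\ge v_1$ and let $n=\lfloor(v_k-v_1)/\beta\rfloor\le k-1$. Then
$$l_k-l_{k-n}\ge\sum_{0\le i<n}(v_k-i\beta)\ge\beta n^2/2.$$
Assertion (ii) follows from $v_1>0$ and $v_{k-i}\le-u+i\alpha$. In (iii), the decrease of $l$ is at most $\sum_{i\ge0}(u+\alpha-i\beta)_+$. For (iv), suppose that $n$ of the first $k$ steps are not slow. Then $(1-1/\tau)\rho_k\le\rho_k-\delta\le\eta_1^n\rho_0$, and $v_{k+1}\ge\beta k-(\alpha+\beta)n$. ∎

**Corollary 3.2:** *Let $M\ge1$. Suppose that $l_j\le M$ for all $j\le k$, and that $l_j\ge-C$ whenever step $j\le k$ is not slow. Then $v_{k+1}\le\sqrt{2(\alpha+\beta)M}+C$.*

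**Proof:** At a step that is not slow, (ii) gives $-v_j\le\sqrt{2\alpha M}+C$. Before the first such step, $l$ increases. Hence (iii) gives $\min_{j\le k}l_j\ge-\alpha M/\beta-C\sqrt M$. Now apply (i). ∎

## 4. Convergence analysis

We begin with the Banach space estimate.

**Theorem 4.1:** *Under (A.1)–(A.3), as $\delta\to0$,*
$$k(\delta)=O(|\ln\delta|),\qquad E(x^\dagger,\delta)=O\big(\exp\sqrt{(\alpha+\beta)|\ln\delta|}\big).$$

**Proof:** Let $1\le k<k(\delta)$. By (4), $D_k\le D_0$ and $\lambda_k\rho_k^2\le C$. Thus $l_k\le2|\ln\delta|+C$. Strong convexity and (1) give
$$\|x_k^\delta-x_{k-1}^\delta\|\le C\|\xi_k^\delta-\xi_{k-1}^\delta\|\le C\lambda_k\rho_k,$$
and so $\rho_{k-1}-\rho_k\le C\lambda_k\rho_k$. If step $k$ is not slow, then $\rho_{k-1}-\rho_k\ge(1-\eta_1)(1-1/\tau)\rho_{k-1}$, and therefore $l_k\ge-C$.

Corollary 3.2 yields $v_{k+1}\le2\sqrt{(\alpha+\beta)|\ln\delta|}+C$, and Lemma 3.1(iv) bounds $K=k(\delta)$. If $K\ge1$, then (4) gives
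$$D_K\le D_0+\tfrac14c_K\lambda_{K-1}\delta^2\le D_0+Cc_K.$$
The error bound follows from (A.2). ∎

The term $\alpha$ arises because the multipliers may first become very small, which gives them a longer distance over which to accelerate. The next lemma limits this effect in the Hilbert setting.

**Lemma 4.2:** *In the Hilbert setting, for $\delta\ge0$ and $1\le k<k(\delta)$,*

$$v_{k+1}\le\Big(2\beta\big((l_k)_++C\sqrt{1+R_k}\big)\Big)^{1/2}+C,\tag{9}$$

*where $C$ depends only on $\|A\|$ and the parameters of the method.*

**Proof:** By Lemma 3.1(i), it suffices to prove that $\min_{j\le k}l_j\ge-C\sqrt{1+R_k}$.

Let $b_j=y^\delta-Ax_j^\delta$ and $h_j=\|AA^*b_j\|/\|b_j\|$. Passing from $b_{j-1}$ to $b_j$ multiplies the spectral measure by the decreasing function $(1+\lambda_jt)^{-2}$. Chebyshev's integral inequality therefore gives $h_j\le h_{j-1}$. So $W_j=-\ln h_j\in[-2\ln\|A\|,\infty]$ is nondecreasing. From $b_{j-1}=b_j+\lambda_jAA^*b_j$ we obtain
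$$\lambda_jh_j\le\rho_{j-1}/\rho_j\le1+\lambda_jh_j.$$
Hence there is $C_0>0$ such that $l_0\le W_0+C_0$ and, for $1\le j\le k$:

(a) if step $j$ is not slow, then $l_j\ge W_j-C_0$;

(b) if $l_j>W_j+C_0$, then step $j$ is fast;

(c) $R_j-R_{j-1}\ge l_j-W_j$.

Put $H_i=\max\{C_1,-l_0,\dots,-l_i\}$ with $C_1$ large. By (a), $H$ can increase only during a maximal run $j+1,\dots,j'\le k$ of slow steps that follows a step $j$ which is not slow. With $u=(-v_j)_+$, Lemma 3.1(iii) gives

$$H_{j'}\le\max\Big\{H_j,\ -l_j+\frac{u^2}{2\beta}+C(u+1)\Big\}.\tag{10}$$

For $C_1$ large enough, an increase requires $u>4C_0+v_1+\alpha$. Assume this inequality.

Let $i_0<j$ be the largest index with $l_{i_0}\le l_j+2C_0$. It exists because $l_0\le W_j+C_0\le l_j+2C_0$. By (a), (b) and the monotonicity of $W$, the steps $i_0+1,\dots,j-1$ are fast. By Lemma 3.1(ii), they include the steps $j-i$ with $1\le i\le u/\alpha$. By (c), these steps increase $R$ by at least

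$$\sum_{1\le i\le u/\alpha}(iu/2-C_0)\ge cu^3.\tag{11}$$

The numbers $v_{i_0+1},\dots,v_j$ form an arithmetic progression with at least two terms and with sum $l_j-l_{i_0}\ge-2C_0$. Hence $v_{i_0+1}\ge u-2C_0>v_1$. It follows that $i_0\ge1$ and $v_{i_0}\ge u-C$. Lemma 3.1(i), applied at $i_0$, now gives
$$u^2\le2\beta(l_j+H_j)+Cu.$$

Inserting this in (10) yields $H_{j'}\le H_j+Cu$. Since $l_j\ge-C$, (10) also yields $H_{j'}\le\max\{H_j,Cu^2\}$. Therefore $H_{j'}^2-H_j^2\le Cu^3$.

The runs of fast steps attached to different indices $j$ are separated by slow steps, so they are disjoint. Summing and using (11), we get $H_k^2\le C(1+R_k)$. ∎

**Theorem 4.3 (Rates):** *In the Hilbert setting, let $\nu\ge0$. There is $C$ such that $E((A^*A)^\nu w,\delta)\le C\psi_\nu(\delta)$ whenever $\|w\|\le1$ and $0<\delta\le\frac12$.*

**Proof:** Let $K=k(\delta)$. By (7) and the interpolation inequality, the approximation term is $O(\delta^{2\nu/(2\nu+1)})$. By (5), the noise term is at most $\delta\sqrt{\Lambda_K}$. We may therefore assume $K\ge2$.

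Put $\Lambda=\Lambda_{K-1}$ and $q=\max_{j\le K}c_j>1$, so that $\Lambda_{j+1}\le2q\Lambda_j$ for $1\le j<K$. By (7),

$$(\tau-1)\delta\le\sup_{0\le t\le\|A\|^2}t^\mu r_{K-1}(t).\tag{12}$$

Since $\mu\ge\frac12$ and $r_{K-1}(t)\le(1+\Lambda t)^{-1}$, we have $\Lambda\le C\delta^{-2}$. Also $R_{K-1}\le|\ln\delta|+C$. Thus (9) gives $\ln q=O(\sqrt{|\ln\delta|})$.

We claim that

$$\Lambda\le C\delta^{-1/\mu}q^{\kappa-1}.\tag{13}$$

This is an estimate of the type used in [3], with explicit dependence on $q$. If $\Lambda<2\lambda_1(4q)^p$, it follows from the bound on $\ln q$.

Otherwise let $k_0=K-1$, and let $k_{i+1}$ be the largest index with $\Lambda_{k_{i+1}}\le\Lambda_{k_i}/2$. For $0\le i\le p$, the multipliers with $k_{i+1}<j\le k_i$ have sum $S_i\ge\frac12\Lambda(4q)^{-i}$. Consequently
$$\frac1{r_{K-1}(t)}\ge\prod_{i=0}^p(1+S_it)\ge(S_pt)^{\mu-p}\prod_{i<p}S_it\ge c(\Lambda t)^\mu q^{-\mu(\kappa-1)}.$$
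Together with (12), this proves (13).

Now $\ln\Lambda\le|\ln\delta|/\mu+C\sqrt{|\ln\delta|}$. A second use of (9) gives $\ln q\le\sqrt{2\beta|\ln\delta|/\mu}+C$. Therefore
$$\delta\sqrt{\Lambda_K}\le\delta\sqrt{2q\Lambda}\le C\delta^{1-1/(2\mu)}q^{\kappa/2}\le C\psi_\nu(\delta).\qquad∎$$

A long last step is harmless if it cannot come near the next singular value. This is the content of the following theorem.

**Theorem 4.4 (Regularization):** *In the Hilbert setting, suppose that $L_{n+1}-L_n\ge2\sqrt{2\beta L_n}-C$ for all large $n$. Then $E(x^\dagger,\delta)\to0$ as $\delta\to0$, for every $x^\dagger\in X$.*

**Proof:** Consider any sequence of data with $\delta\to0$, and let $K=k(\delta)$. Let $P_n$ be the projection onto the eigenspace of $A^*A$ for $t_n$. The $P_n$-component of the approximation term is bounded by $\|P_nx^\dagger\|$, and also by $(\tau+1)\delta/s_n$. So this term tends to zero.

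For the noise term we may assume $K\ge2$. Put $\Lambda=\Lambda_{K-1}$ and
$$\phi_n(\Lambda)=\frac{s_n}{1+\Lambda t_n}=\frac{\Lambda^{-1/2}}{2\cosh\frac12(\ln\Lambda-L_n)},\qquad\Phi=\max_n\phi_n,\qquad\varepsilon=\frac{\delta}{\Phi(\Lambda)}.$$

We first show that $\varepsilon\to0$. This is clear along subsequences on which $\Lambda$ is bounded. If $\Lambda\to\infty$, then $\limsup\phi_n/\Phi\le s_{n'}/s_n$ for every $n'$, so $\phi_n/\Phi\to0$ for each $n$. By (7) and dominated convergence,
$$(\tau-1)^2\varepsilon^2\le\sum_n(\phi_n/\Phi)^2\|P_nx^\dagger\|^2\to0.$$

Let $\Delta=\ln(\Lambda_K/\Lambda)$. Let $L_n$ and $L_{n'}$ be nearest to $\ln\Lambda$ and $\ln\Lambda_K$, at distances $d$ and $d'$ respectively. By (5), the noise term is at most

$$2\delta\Lambda_K\Phi(\Lambda_K)\le C\varepsilon\,e^{(\Delta-d-d')/2}.\tag{14}$$

It remains to consider the case $\Delta>d+d'$. Then $n'>n$, so $L_{n+1}-L_n\le\Delta+d+d'$. With $L=\max\{L_n,1\}$, the hypothesis gives

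$$\Delta-d-d'\le2\big(\Delta-\sqrt{2\beta L}\big)+C.\tag{15}$$

Furthermore $\Delta\le\ln(1+c_K)$, $l_{K-1}\le L+\Delta$ and $R_{K-1}\le C+|\ln\varepsilon|+L+\Delta$. Hence (9) implies
$$\Delta\le\sqrt{2\beta(L+\Delta)}+C\big(1+|\ln\varepsilon|^{1/4}\big).$$
Solving this quadratic inequality gives $\Delta\le\sqrt{2\beta L}+C(1+|\ln\varepsilon|^{1/4})$. By (14) and (15), the noise term is at most $C\varepsilon\exp(C|\ln\varepsilon|^{1/4})$, which tends to zero. ∎

## 5. Lower bounds

### 5.1. Source sets

If the solution may depend on $\delta$, one singular direction for the solution and one for the noise suffice. We write $\asymp$ for equality up to bounded factors.

**Proposition 5.1:** *In the Hilbert setting, suppose that $s_n/s_{n+1}$ is bounded. Then, for every $\nu\ge0$,*
$$\limsup_{\delta\to0}\ \sup_{\|w\|\le1}\frac{E((A^*A)^\nu w,\delta)}{\psi_\nu(\delta)}>0.$$

**Proof:** Let bars denote the quantities obtained when all steps are slow. For large $j$ put $q=\bar c_j$. Then $\bar\Lambda_j\asymp\bar\lambda_j$ and $\ln q=(2\beta\bar l_j)^{1/2}+O(1)$.

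Let $\varepsilon_0=(1-\eta_1)/4$. Choose $n,n'$ with $c\le\bar\Lambda_jt_n\le\varepsilon_0$ and $t_{n'}\asymp q^{-p-1}t_n$. For a small fixed $\varepsilon\le\varepsilon_0$, take
$$w=e_n,\qquad\delta=\varepsilon\,t_n^\mu q^{-p(p+1)/2},\qquad y^\delta=y+\delta g_{n'}.$$

By induction, $(1-\varepsilon_0)t_n^\mu\le\rho_k\le t_n^\mu+\delta$ for $k\le j$, and these steps are slow. Whatever the types of the next steps, $\lambda_{j+i}t_n\asymp q^i$ for $1\le i\le p+1$. Thus $\rho_k\ge c\,t_n^\mu q^{-p(p+1)/2}>\tau\delta$ for $k\le j+p$, provided $\varepsilon$ is small.

Step $j+p+1$ is therefore performed, and $\lambda_{j+p+1}t_{n'}\asymp1$. By (5) and (6), the error is at least
$$c\,\delta/s_{n'}\asymp\delta^{1-1/(2\mu)}q^{\kappa/2}.$$
Since $\bar l_j=|\ln\delta|/\mu+O(\ln q)$, the right-hand side is comparable to $\psi_\nu(\delta)$. ∎

### 5.2. Generic solutions

To disprove the regularization property we need a fixed solution. Two difficulties appear. Every component of the solution slows the particle down, and the noise may change the type of an early step and with it all later multipliers. We deal with these in turn.

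Throughout this subsection we work in the Hilbert setting, with $\gamma<1$ and $\nu\ge0$. Keep $\varepsilon_0=(1-\eta_1)/4$, and let $d=\mu+7$. For large $n$ put $U_n=\sqrt{2L_n/\beta}$, so that $\limsup(U_{n+1}-U_n)\le2\gamma$. For a large integer $N$ define
$$V_m=\beta mN,\qquad Z_m=\frac{V_m^2}{2\beta},\qquad Z_m^-=Z_m-(d+2)V_m.$$

Let the *cluster* $I_m$ be a maximal subset of $\{n:|U_n-mN|\le d\}$ whose points $U_n$ are $1/m$-separated. For large $m$ we have $1\le|I_m|\le2dm+1$ and

$$L_n=Z_m+V_m(U_n-mN)+O(1),\qquad n\in I_m.\tag{16}$$

Given a finite linear combination $w^\circ$ of singular vectors, set

$$w=w^\circ+\sum_{m\ge m_0}\frac{\zeta_m}{m^2}\sum_{n\in I_m}e_n,\qquad1\le\zeta_m\le\sqrt2,\qquad y=A(A^*A)^\nu w.\tag{17}$$

Note that $\|w-w^\circ\|\to0$ as $m_0\to\infty$. The norm $B_m$ of the part of $y$ carried by $I_m,I_{m+1},\dots$ satisfies

$$\ln B_m=-\mu Z_m+O(V_m),\tag{18}$$

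with a constant independent of $N$.

In the rest of this subsection, $l_k,v_k,\rho_k,r_k$ refer to the infinite run with exact data $y$ and $\delta=0$. A superscript $\delta$ marks a noisy run. Let $j_m+1$ be the first index $k$ with $l_k>Z_m^-$.

**Lemma 5.2:** *Let $N$ be large, and let $m_0$ be large depending on $N$ and $w^\circ$. For every choice of $(\zeta_m)$ and all $m\ge m_0$, the index $j_m$ is finite, and*
$$j_{m+1}-j_m\le3N,\qquad\rho_{j_m}\le2B_m,\qquad\Lambda_{j_m}t_n\le\varepsilon_0\quad(n\in I_m).$$
*All limit points of $v_{j_m}/V_m$ lie in $[1-C/\sqrt N,\,1)$, with $C$ independent of $N$ and $w^\circ$.*

**Proof:** We use the following observation. If $k\le CZ_m$ and $l_1,\dots,l_k\le Z_m^-$, then (16) gives $\Lambda_kt_n\le CZ_me^{-V_m}\le\varepsilon_0$ on $I_m$ and all later clusters. Suppose in addition that, after step $k-1$, the part of the residual due to $w^\circ$ and the clusters before $I_m$ has norm at most $\varepsilon_0B_m$. Then
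$$\frac{\rho_k}{\rho_{k-1}}\ge\frac{1-\varepsilon_0}{1+\varepsilon_0}>\eta_1,$$
so step $k$ is slow.

*Step 1: reaching the first cluster.* Write $Z=Z_{m_0}$. As long as $k\le Z^2$ and $l_0,\dots,l_k<Z^{4/5}$, we have $\rho_k\ge B_{m_0}/2$, and hence $R_k\le CZ$. Then (9) gives $v_{k+1}\le CZ^{2/5}$, and Lemma 3.1(iv) gives $k\le CZ$. So there is a first index $k_0\le CZ$ with $l_{k_0}\ge Z^{4/5}$, and $0<v_{k_0}\le CZ^{2/5}$.

At least $cZ^{2/5}$ of the steps up to $k_0$ have $l_k\ge Z^{4/5}/2$. They reduce the contribution of $w^\circ$ to at most $\exp(-cZ^{6/5})\le\varepsilon_0B_{m_0}$. By the observation, the subsequent steps are slow up to and including $j_{m_0}$, which is reached after $O(\sqrt Z)$ further steps with positive velocity. By (8), $Q_{j_{m_0}}=O(Z^{4/5})$.

*Step 2: crossing a cluster.* Assume inductively that $j_m\le CZ_m$, $v_{j_m}>0$ and $|Q_{j_m}|\le V_m^2/4$. Assume also that, after step $j_m$, the contribution of $w^\circ$ and the earlier clusters is at most $\varepsilon_0B_m$. In particular $\rho_{j_m}\le2B_m$.

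The definitions of $Q$ and $j_m$ give

$$v_{j_m}^2=V_m^2-Q_{j_m}+O(V_m).\tag{19}$$

As $m$ is large, $V_m/2\le v_k\le2V_m$ for $j_m\le k\le j_m+4N$. Since $Z_{m+1}^--Z_m^-=NV_m(1+O(1/m))$, it follows that $N/3\le j_{m+1}-j_m\le3N$.

Let $J=\lceil\sqrt{24\mu N}\rceil$, which is less than $N/3$. Step $j_m+i$ multiplies each residual component from $w^\circ$ or from a cluster up to $I_m$ by at most
$$\exp\Big(-V_m\big(\tfrac{i-1}{2}-2d-3\big)_+\Big).$$
The first $J$ such steps together multiply it by at most $e^{-J^2V_m/8}\le e^{-3\mu NV_m}$. On the other hand, (18) gives
$$e^{\mu NV_m/2}\le B_m/B_{m+1}\le e^{2\mu NV_m}.$$

After step $j_m+J$, these components therefore have total norm at most $\varepsilon_0B_{m+1}$, and the remaining steps up to $j_{m+1}$ are slow. At least one of the $J$ steps is not slow, because $\rho_{j_m+J}/\rho_{j_m}\le4B_{m+1}/B_m<\eta_1^J$. Thus (8) yields
$$\beta V_m\le Q_{j_{m+1}}-Q_{j_m}\le C\sqrt N\,V_m.$$

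The sum $\sum_{m_0\le i<m}V_i$ is at most $V_m^2/(2\beta N)$, and is asymptotic to it. Hence
$$|Q_{j_{m+1}}|\le CZ^{4/5}+CV_{m+1}^2/\sqrt N\le V_{m+1}^2/4,$$
which completes the induction. The same sums show that the limit points of $Q_{j_m}/V_m^2$ lie in $[1/(2N),\,C/\sqrt N]$. The last assertion follows from (19). ∎

From now on, constants may depend on $N$, $m_0$ and $w^\circ$.

**Lemma 5.3 (Stability):** *The numbers $\zeta_m$ can be chosen with the following property. For every $C'$ there is $C''$ such that, if $m$ is large and $\|y^\delta-y\|\le\delta\le\exp(-\mu Z_m+C'V_m)$, then*
$$|l_k^\delta-l_k|\le C''\qquad\text{for }k\le\min\{j_{m+1},k(\delta)\}.$$

**Proof:** Take the $\zeta_m^2$ independent and uniform on $[1,2]$. Fix $k$, one of the at most $3^k$ possible sequences $\lambda_1,\dots,\lambda_k$, a number $\eta\in\{\eta_0,\eta_1\}$, and an $m$ such that $\Lambda_kt_n\le\varepsilon_0$ on $I_m$. Then
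$$\|r_k(AA^*)y\|^2-\eta^2\|r_{k-1}(AA^*)y\|^2$$
is an affine function of $\zeta_m^2$. Since $1-\varepsilon_0>\eta_1$, its slope is at least $\exp(-2\mu Z_m-Cm)$.

The probability that its modulus is less than $4^{-k}2^{-m}/100$ times this slope is at most $4^{-k}2^{-m}/50$. These probabilities, summed over all the choices above, total less than one. Fix $(\zeta_m)$ outside all these events.

By Lemma 5.2, $j_m=O(m)$. For $j_{m-1}<k\le j_m$ we also have $\rho_k+\eta\rho_{k-1}\le4B_{m-1}\le\exp(-\mu Z_m+Cm)$. Dividing, we obtain

$$|\rho_k-\eta\rho_{k-1}|\ge\exp(-\mu Z_m-Cm).\tag{20}$$

The right-hand side decreases with $m$, and the left-hand side is nonzero for $k\le j_{m_0}$. After enlarging $C$, (20) therefore holds for all $k\le j_m$.

While the exact and noisy runs have the same multipliers, their residuals differ by at most $\delta$. The quantity $\rho_k^\delta-\delta-\eta(\rho_{k-1}^\delta-\delta)$ then differs from $\rho_k-\eta\rho_{k-1}$ by at most $3\delta$.

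Since $Z_m-Z_{m-i}\ge\beta N^2im/2$, there is a fixed $i$ such that $3\delta$ is smaller than the bound (20) with $m-i$ in place of $m$. So the two runs have the same multipliers up to $j_{m-i}$, unless the noisy one stops earlier. At most $3N(i+1)$ further steps lead to $j_{m+1}$. They produce a deviation of at most $(\alpha+\beta)(3N(i+1))^2$. ∎

One obstruction remains: the particle could be in resonance with the spectrum. The next lemma shows that this can happen for at most one velocity.

**Lemma 5.4:** *Let $S\subset\mathbb R$ be closed, and suppose that every component of its complement has length at most $2\gamma$. For all $\chi\in(\gamma,1]$, with at most one exception, every progression $z_0+\chi\mathbb Z$ contains a point $z\in[-1,3]$ with*
$$\operatorname{dist}(z,S)+\operatorname{dist}(z+\chi,S)<\chi.$$

**Proof:** Suppose that this fails for some progression with difference $\chi$. Consider four consecutive cells $[z,z+\chi]$ of it, the first with $z\in(-\chi,0]$.

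The interior of each cell contains a point $a\in S$, since otherwise the sum of the two distances would be at most $2\gamma-\chi<\chi$. The failure of the inequality then forces $\operatorname{dist}(z,S)=a-z$ and $\operatorname{dist}(z+\chi,S)=z+\chi-a$.

So each cell contains exactly one point of $S$, and the points in adjacent cells are symmetric about the common endpoint. The first and third points of $S\cap[0,\infty)$ are therefore $2\chi$ apart. Thus $S$ determines $\chi$. ∎

**Theorem 5.5 (Divergence):** *In the Hilbert setting the following assertions hold.*

(a) *If $\gamma<1$, then $\limsup_{\delta\to0}E(x^\dagger,\delta)=\infty$ for all $x^\dagger$ in a dense $G_\delta$ subset of $X$.*

(b) *If $\gamma=0$ and $\nu\ge0$, then for all $w$ in a dense $G_\delta$ subset of $X$,*
$$\limsup_{\delta\to0}\frac{1}{\sqrt{|\ln\delta|}}\ln\frac{E((A^*A)^\nu w,\delta)}{\delta^{2\nu/(2\nu+1)}}=\kappa\sqrt{\frac{\beta}{2\nu+1}}.$$

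**Proof:** We use the classical category argument for the condensation of singularities. In case (a), put $\nu=0$ and $F_j(\delta)=j$. In case (b), let $F_j$ be $\psi_\nu$ with $\kappa$ replaced by $(1-1/j)\kappa$.

Let $\mathcal O_j$ be the set of those $w$ for which, with $x^\dagger=(A^*A)^\nu w$, there are $\delta<1/j$ and $y^\delta$ satisfying
$$\|y^\delta-Ax^\dagger\|<\delta,\qquad\|x_{k(\delta)}^\delta-x^\dagger\|>F_j(\delta).$$
This set is open, because the output of the method depends only on $(\delta,y^\delta)$. By Baire's theorem and Theorem 4.3, it suffices to show that it is dense. We show that it contains vectors (17) for every $w^\circ$ and all large $m_0$.

*Step 1: choice of the velocity.* By the compactness theorem for set convergence [7, Theorem 4.18], there is a sequence of factorials $P\to\infty$ along which the sets $\{U_n-P\}$ converge to a closed set $S\subset\mathbb R$. Its complementary intervals have length at most $2\gamma$. In particular $S=\mathbb R$ if $\gamma=0$.

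Choose $\chi_0<1$ larger than $\gamma$ and $1-1/j$, and such that $(\chi_0,1)$ contains no exceptional value of Lemma 5.4. Take $N$ so large that the limit points in Lemma 5.2 lie in $(\chi_0,1)$. Choose $w$ according to Lemma 5.3.

The numbers $m=P/N$ are eventually integers. Along a subsequence,
$$v_{j_m}/V_m\to\chi\in(\chi_0,1),\qquad(l_{j_m}-Z_m)/V_m\to z_0\le-d-2.$$
Hence $(l_{j_m+i}-Z_m)/V_m\to z_0+i\chi$ for each fixed $i\ge0$. By (16) and the maximality of $I_m$, every $a\in S\cap(-d,d)$ is a limit of numbers $(L_n-Z_m)/V_m$ with $n\in I_m$.

*Step 2: choice of the data.* Take $z=z_0+i_*\chi\in[-1,3]$ and put $k=j_m+i_*$, so that $k+1\le j_{m+1}$. Take $a,a'\in S\cap(-d,d)$, with corresponding indices $n,n'\in I_m$. Set
$$\delta=\tfrac1m\,r_k(t_n)\langle y,g_n\rangle,\qquad y^\delta=y-\tfrac\delta2g_{n'}.$$
Since $\Lambda_{j_m}t_n\le\varepsilon_0$, the steps up to $j_m$ contribute a bounded amount to $\ln r_k(t_n)$. Therefore

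$$\ln\delta=-\mu Z_m-V_m\Big[\mu a+\sum_{i\ge0}(z-i\chi-a)_++o(1)\Big].\tag{21}$$

Lemma 5.3 applies. For $k'\le\min\{k,k(\delta)\}$ it gives $r_{k'}^\delta(t_n)\ge c\,r_k(t_n)$: the steps up to $j_m$ contribute a factor bounded below, and each of the at most $i_*$ other factors changes by a bounded factor. Thus $\rho_{k'}^\delta\ge(cm-1)\delta>\tau\delta$ for large $m$. Consequently $k(\delta)\ge k+1$.

Both terms of (6) have negative $e_{n'}$-coefficients. By (5), the error $\mathcal E=\|x_{k(\delta)}^\delta-x^\dagger\|$ satisfies
$$\mathcal E\ge\frac{\delta}{2s_{n'}}\cdot\frac{\lambda_{k+1}^\delta t_{n'}}{1+\lambda_{k+1}^\delta t_{n'}}.$$
Using Lemma 5.3 once more, we find

$$\ln\mathcal E\ge\ln\delta+\tfrac12Z_m+V_m\big[\tfrac12a'-(a'-z-\chi)_+-o(1)\big].\tag{22}$$

*Step 3: conclusion.* In case (a), take $z$ from Lemma 5.4, and let $a,a'$ be points of $S$ nearest to $z$ and $z+\chi$. Here $\mu=\frac12$, and only the term $i=0$ of the sum in (21) can be nonzero. Hence
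$$\ln\mathcal E\ge\tfrac12V_m\big[\chi-|z-a|-|z+\chi-a'|-o(1)\big]\to\infty.$$

In case (b), take any $z\in[-1,3]$ in the progression, $a=z-p\chi$ and $a'=z+\chi$. Then (21) and (22) give
$$\ln\frac{\mathcal E}{\delta^{1-1/(2\mu)}}\ge\big(\tfrac12\chi\kappa-o(1)\big)V_m,\qquad V_m=(2+o(1))\sqrt{\frac{\beta|\ln\delta|}{2\nu+1}}.$$
Recall that $\chi>1-1/j$. In both cases we conclude that $w\in\mathcal O_j$. ∎

### 5.3. A nonquadratic penalty

For general penalties, the multipliers can return to very small values again and again. We use this to show that Theorem 4.1 is sharp.

**Theorem 5.6:** *Let $X=Y=\ell^2(\mathbb N_0)$, $Ae_n=2^{-n}e_n$, $x^\dagger=e_0$ and $x_0=\xi_0=0$. For all parameters of the method there is a penalty $f$ satisfying (A.2) and (A.3) such that*
$$\limsup_{\delta\to0}\frac{\ln E(x^\dagger,\delta)}{\sqrt{|\ln\delta|}}=\sqrt{\alpha+\beta}.$$

**Proof:** We first prescribe a run with exact data, and then construct a penalty that produces it.

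*Step 1: the residuals.* Put $\theta=\eta_0/2$ and $\rho_0=1$. The multipliers follow Algorithm 1 with $\delta=0$. Cycle $m=1,2,\dots$ consists of three parts.

- While $\lambda_k\rho_{k-1}^2\le m^{-2}$, set $\rho_k=\rho_{k-1}$.
- At the first index $k=k_m$ where this fails, define $\rho_k$ by $\lambda_k\rho_k^2=\theta^2m^{-2}$.
- Afterwards, while $\lambda_k\ge1$, set $\rho_k=\theta\rho_{k-1}\min\{1,c_k^{-1/2}\}$. The first index with $\lambda_k<1$ starts the next cycle.

The steps of the first part are slow and the others are fast, so each part is finite. In cycle $m$ we have $\rho_{k-1}\le\theta^{m-1}\le1/m$. Hence $\lambda_{k_m}>1$, and every fast step satisfies

$$\theta\rho_{k-1}/\lambda_k\le\rho_k\le\theta\rho_{k-1}.\tag{23}$$

During the fast steps, $\lambda_k\rho_k^2$ decreases at least geometrically. During the slow steps it is at most $m^{-2}$, and its logarithm has constant second difference $\beta$. Its sum over cycle $m$ is therefore $O(m^{-2})$, and

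$$\sum_k\lambda_k\rho_k^2<\infty.\tag{24}$$

*Step 2: the velocity.* Let $M_m=l_{k_m}=2R_{k_m}-2\ln(m/\theta)$. Since $R_{k_m}\ge m\ln2$, we have $M_m\ge cm$ for large $m$. The choice of $k_m$ and Corollary 3.2 give $0<v_{k_m}\le C\sqrt{M_m}$.

During the fast steps, $l$ follows a parabola with second difference $-\alpha$. There are $O(\sqrt{M_m})$ such steps, and the maximum $M'$ of $l$ lies in $[M_m,CM_m]$. The positive increments of $l$ after $k_m$ add up to $M'-M_m$. So the cycle ends with $2R=M'+O(\sqrt{M'})$ and with velocity $-\sqrt{2\alpha M'}+O(1)$.

In the following slow steps, $l$ follows a parabola with second difference $\beta$. It descends to $-\alpha M'/\beta+O(\sqrt{M'})$ and then rises to $M_{m+1}=M'+O(\sqrt{M'})$. Consequently

$$v_{k_{m+1}}=\sqrt{2(\alpha+\beta)M_{m+1}}+O(1).\tag{25}$$

*Step 3: the penalty.* Put $\omega_k=\sum_{1\le j\le k}\lambda_j\rho_j$. Define $\varphi(s)=0$ for $s\le0$,
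$$\varphi(s)=\min\{1-\rho_k,\ 1-\rho_{k-1}+(s-\omega_{k-1})/\theta\}\qquad\text{on }[\omega_{k-1},\omega_k],$$
and $\varphi(s)=1$ for $s\ge\sup_k\omega_k$. By (23), $\varphi(\omega_k)=1-\rho_k$, and $\varphi$ is nondecreasing and $1/\theta$-Lipschitz.

Let $g$ be the convex conjugate of $s\mapsto\int_0^s\varphi$. It is proper, lower semi-continuous and strongly convex [7, Proposition 12.60], and $\omega_k\in\partial g(1-\rho_k)$. By (24),
$$g(1)=\int_0^\infty(1-\varphi)\le\sum_k\lambda_k\rho_k^2+\sum_k(\rho_{k-1}-\rho_k)^2<\infty.$$

Set $f(x)=g(\langle x,e_0\rangle)+\frac12\sum_{n\ge1}\langle x,e_n\rangle^2$. Problem (1) splits into coordinates. Its optimality condition shows that, for the multipliers of Step 1, the $e_0$-coordinates of $x_k$ and $\xi_k$ are $1-\rho_k$ and $\omega_k$.

*Step 4: the noise.* Fix $0<\varepsilon<\min\{\frac12,\,1-\eta_1,\,1/\tau\}$. Let $\delta=\varepsilon\rho_{k_m}$ and $y^\delta=e_0+\delta e_n$, where $1\le4^{-n}\lambda_{k_m+1}<4$.

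By induction, for $k\le k_m$ the noisy residual lies in $[\rho_k,\rho_k+\delta]$. Thus step $k$ keeps its type, and the method does not stop. The $e_n$-coordinate of the final error is then at least
$$2^{n-1}\delta\ge\tfrac14\delta\sqrt{\lambda_{k_m+1}}\ge\frac cm\,e^{v_{k_m}/2}.$$
Since $M_m=2|\ln\delta|+O(\ln m)$ and $m=O(M_m)$, (25) gives the lower bound. The upper bound is Theorem 4.1. ∎

## 6. Two model problems

Both problems are taken in the Hilbert setting, with $X=Y=L^2$.

### 6.1. Deconvolution

The integral operator of [1, Section 6.1] is 49 times the inverse of $-d^2/ds^2$ on $(0,1)$ with Dirichlet conditions. Thus $s_n=49/(\pi n)^2$ and $\gamma=0$. By Theorem 5.5(b) with $\nu=0$, for all parameters of the method and generic $x^\dagger\in L^2(0,1)$,
$$\limsup_{\delta\to0}\frac{\ln E(x^\dagger,\delta)}{\sqrt{|\ln\delta|}}=\sqrt{\ln(1/\sigma_2)}.$$

### 6.2. Backward heat equation

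Let $A$ map the initial value of the heat equation on $(0,\pi)$, with Dirichlet conditions, to its value at time $T>0$.

**Corollary 6.1:** *For this operator, $E(x^\dagger,\delta)\to0$ for every $x^\dagger\in L^2(0,\pi)$ if and only if $T\ge\ln(1/\sigma_2)$.*

**Proof:** Here $L_n=2Tn^2$. Hence $L_{n+1}-L_n=4Tn+2T$ and $2\sqrt{2\beta L_n}=4n\sqrt{\beta T}$. If $T\ge\beta$, Theorem 4.4 applies. If $T<\beta$, then $\gamma=\sqrt{T/\beta}<1$, and Theorem 5.5(a) applies. ∎

## 7. Conclusions

Under (A.1)–(A.3), the adaptive method keeps the logarithmic stopping index established in [1] for rule (2). It does not keep the regularization property, even in Hilbert spaces. The size of the loss is governed by $\sigma_2$ for the quadratic penalty, and by the product $\sigma_1\sigma_2$ over the class of strongly convex penalties. The constants in the exponents do not depend on $\tau$, $\eta_0$ or $\eta_1$.

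These results concern worst-case noise as $\delta\to0$ in infinite dimensions, so they are consistent with the experiments in [1]. They also point to a simple safeguard: truncate $c_k$ at a fixed $\bar c\ge c_1$. The truncated method stops, since otherwise (4) would give $\lambda_k\to0$, all late steps would be slow, and eventually $c_k=\bar c>1$. In the Hilbert setting, the proof of Theorem 4.3 with $q\le\bar c$ then gives the optimal order $\delta^{2\nu/(2\nu+1)}$ for every $\nu>0$, in agreement with [3].

## Note

1. We use the target interval in the form [1, (23)]. In [1, Section 5.1] its endpoints are written with $\eta$ and $1-\eta$ exchanged.
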